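\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\def\G{{\mathcal G}}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Stepsize Threshold\\ for Multiple-Step Greedy Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft update toward a multiple-step greedy policy can make a policy worse. Efroni, Dalal, Scherrer and Mannor \cite{source} found exactly which stepsizes $\alpha$ are always safe: $\alpha\ge\kappa$ for the $\kappa$-greedy policy, and $\alpha=1$ for the $h$-greedy policy. In this work, we give a simpler proof of their theorem, including its strictness claim. We view both policies as 1-step greedy with respect to an intermediate value function. Sufficiency then takes one Bellman backup, and necessity is read off a problem with two decisions. We also shorten the proofs of their performance bounds for approximate $\kappa$-greedy algorithms.
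\end{abstract}

\section{Introduction}

Many Reinforcement Learning methods, such as Conservative Policy Iteration \cite{kakade}, move the current policy only part of the way toward a greedy one. For the 1-step greedy policy, every stepsize gives an improvement. The $h$- and $\kappa$-greedy policies of \cite{beyond} behave differently: the central result of Efroni et al.\ \cite[Theorem~1]{source} says that improvement is guaranteed precisely when the stepsize reaches a threshold. The resulting preference for hard updates was later tested empirically in \cite{tomar}.

The only earlier proof we know of is the original one \cite[Appendix~A]{source}. For the $\kappa$-greedy policy, it proves a generalized value-difference lemma, applies it twice, and rearranges a product of matrices and inverses until all factors are nonnegative. It imports strictness and the $h$-greedy improvement from \cite{beyond}. For necessity, it sums the shaped returns of competing policies in a four-state example.

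Here, we prove the whole theorem from the textbook properties of Bellman operators. We attach to each multiple-step greedy policy a vector $u$ with respect to (w.r.t.) which it is 1-step greedy (Section~\ref{sec:greedy}). This vector settles both directions, for both kinds of policy at once, with no value-difference lemma, matrix manipulation or series (Section~\ref{sec:soft}). As an independent complement, we give a short derivation of the approximation bounds \cite[Theorems~5 and~6]{source} (Section~\ref{sec:approx}).

\section{Preliminaries}

Consider a Markov Decision Process (MDP) with finitely many states and actions and discount factor $\gamma\in(0,1)$. A stationary, possibly stochastic, policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$ and value $v^\pi$. We write $\pi^*$ for an optimal policy and $v^*$ for its value. Inequalities and maxima are taken entry-wise. Let
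\[
T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v,\qquad \G(v)=\{\pi: T^\pi v=Tv\}.
\]
The operators $T^\pi$ and $T$ are monotone contractions in the max norm, with unique fixed points $v^\pi$ and $v^*$ \cite{puterman}. In particular, for any policy $\sigma$ and vector $u$,
\begin{equation}\label{eq:compare}
T^\sigma u\ge u\quad\Longrightarrow\quad v^\sigma\ge T^\sigma u,
\end{equation}
because the iterates $(T^\sigma)^n u$ then increase to $v^\sigma$. This is the classical policy improvement argument.

\section{The $h$- and $\kappa$-Greedy Policies as 1-Step Greedy Policies}\label{sec:greedy}

We recall the definitions of \cite{beyond}. For an integer $h\ge1$, the set of $h$-greedy policies w.r.t.\ $v$ is $\G_h(v)=\G(T^{h-1}v)$. For $\kappa\in[0,1]$, let
\[
T^\pi_\kappa v=(I-\kappa\gamma P^\pi)^{-1}\big(r^\pi+(1-\kappa)\gamma P^\pi v\big),\qquad T_\kappa v=\max_\pi T_\kappa^\pi v .
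\]
The set of $\kappa$-greedy policies is $\G_\kappa(v)=\{\pi:T^\pi_\kappa v=T_\kappa v\}$. Written without the inverse, the definition says that $T_\kappa^\pi v$ is the unique solution $w$ of
\begin{equation}\label{eq:eval}
w=T^\pi\big((1-\kappa)v+\kappa w\big).
\end{equation}
For fixed $v$, this is the policy evaluation equation of an MDP with discount factor $\kappa\gamma$ and rewards $r^\pi+(1-\kappa)\gamma P^\pi v$. Its optimal value $w=T_\kappa v$ therefore solves the optimality equation $w=T((1-\kappa)v+\kappa w)$. Both equations apply to a policy $\pi'\in\G_\kappa(v)$, and so
\begin{equation}\label{eq:u}
T^{\pi'}u=Tu=T_\kappa v\qquad\text{for } u=(1-\kappa)v+\kappa T_\kappa v .
\end{equation}

\begin{remark}
For a fixed policy, the interpolated vector in \eqref{eq:eval} is the proximal iterate studied by Bertsekas \cite[Proposition~2.2]{bertsekas}. Our observation is that it is the right vector on which to test a mixture of policies.
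\end{remark}

\section{Policy Improvement with Soft Updates}\label{sec:soft}

In this section, we state the threshold theorem and explain where the threshold comes from.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Fix $\kappa\in[0,1]$, an integer $h>1$ and $\alpha\in(0,1]$. For policies $\pi$ and $\pi'$, let $\sigma=(1-\alpha)\pi+\alpha\pi'$.
\begin{enumerate}
\item We have $v^\sigma\ge v^\pi$ for every MDP, every $\pi$ and every $\pi'\in\G_\kappa(v^\pi)$ if and only if $\alpha\ge\kappa$.
\item We have $v^\sigma\ge v^\pi$ for every MDP, every $\pi$ and every $\pi'\in\G_h(v^\pi)$ if and only if $\alpha=1$.
\end{enumerate}
For these stepsizes, some entry improves strictly unless $v^\pi=v^*$. For all other stepsizes, there is a counterexample for each $\gamma\in(0,1)$.
\end{theorem}

\noindent\emph{Proof sketch.} The complete proof is in Appendix~\ref{app:main}. Write $v=v^\pi$. In both cases $\pi'$ is 1-step greedy w.r.t.\ a vector $u\ge v$, so a backup of $u$ under the mixture gives
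\[
T^\sigma u\ \ge\ v+\alpha(Tu-v).
\]
By \eqref{eq:compare}, it is enough that the right side be at least $u$. For the $\kappa$-greedy policy, \eqref{eq:u} says that $u=v+\kappa(Tu-v)$, which gives the condition $\alpha\ge\kappa$. For the $h$-greedy policy we have $u\le Tu$, which suffices when $\alpha=1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,semithick,st/.style={circle,draw,minimum size=9mm}]
\node[st] (a) at (0,0) {$s_0$};
\node[st] (b) at (3,0) {$s_1$};
\node[st] (c) at (6,0) {$\bot$};
\path (a) edge node[above] {go, $-\gamma p$} (b)
      (b) edge[bend left=20] node[above] {go, $1$} (c)
      (b) edge[bend right=12] node[below] {quit, $0$} (c)
      (a) edge[bend right=48] node[below] {quit, $0$} (c)
      (c) edge[loop right] node {$0$} (c);
\end{tikzpicture}
\caption{The Toll MDP. Edges show actions and rewards.}
\label{fig:toll}
\end{figure}

For the converse, consider Figure~\ref{fig:toll}, with $\pi$ the policy that always quits. The toll at $s_0$ is worth paying when $s_1$ is worth more than $p$. The $\kappa$-greedy policy prices $s_1$ at $u(s_1)=\kappa$, and the $h$-greedy policy prices it at $u(s_1)=1$. The mixture collects only $\alpha$ there. Hence any $p$ strictly between $\alpha$ and $u(s_1)$ causes a loss. \qed

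\begin{remark}
The Toll MDP keeps the two-decision mechanism of the Tightrope Walking MDP in \cite{source}. It is easier to evaluate because $v^\pi=0$ and every trajectory is absorbed within two steps. In the $h$-greedy case, our sufficiency argument reduces to that of \cite[Lemma~1]{beyond}.
\end{remark}

\section{Approximate $\kappa$-Greedy Algorithms with Hard Updates}\label{sec:approx}

We turn to the two approximate algorithms of \cite{source}: $\kappa$-Approximate Policy Iteration ($\kappa$-API) and $\kappa$-Policy Search by Dynamic Programming ($\kappa$-PSDP). Theorem~\ref{thm:main} does not depend on this section.

Let the rewards lie in $[0,R_{\max}]$, let $\mu,\nu$ be distributions over states, and let $\delta>0$. Put $V=\frac{R_{\max}}{1-\gamma}$ and $\xi=\frac{(1-\kappa)\gamma}{1-\kappa\gamma}$. Both algorithms start from $v_0=v^{\pi_0}$. At iteration $j$ they choose a policy $\pi_j$ whose error
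\[
e_j=T_\kappa v_{j-1}-T_\kappa^{\pi_j}v_{j-1}\ge0
\]
satisfies $\nu e_j\le\delta$. Then $\kappa$-API sets $v_j=v^{\pi_j}$, while $\kappa$-PSDP sets $v_j=T_\kappa^{\pi_j}v_{j-1}$, the value of its non-stationary output policy. We denote the linear part of the affine map $T_\kappa^{\pi^*}$ by $A=(1-\kappa)\gamma(I-\kappa\gamma P^{\pi^*})^{-1}P^{\pi^*}$.

\begin{defn}[Concentrability coefficients \cite{scherrer,source}]
Let $c(t)$, $c^*(t)$ and $C_\kappa^{\pi^*}$ be the least numbers in $[1,\infty]$ such that
\[
\mu P^{\sigma_1}\cdots P^{\sigma_t}\le c(t)\nu,\qquad
\mu(P^{\pi^*})^t\le c^*(t)\nu,\qquad
(1-\xi)\mu(I-A)^{-1}\le C_\kappa^{\pi^*}\nu .
\]
The first inequality is required for all deterministic policies $\sigma_i$, and extends to stochastic ones by convexity. Set
\begin{align*}
C^{(1)}&=(1-\gamma)\sum_{t\ge0}\gamma^tc(t), &
C^{(2,n)}&=(1-\gamma)^2\sum_{i,j\ge0}\gamma^{i+j}c(i+j+n),\\
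C^{\pi^*(1)}&=(1-\gamma)\sum_{t\ge0}\gamma^tc^*(t), &
C_\kappa^{\pi^*(1)}&=\frac{\xi}{\gamma}C^{\pi^*(1)}+(1-\xi)\kappa c(0).
\end{align*}
\end{defn}

Below, a term is omitted when its factor $\kappa$ or $1-\kappa$ vanishes. When $\delta<V$, we write $\tau=\log(V/\delta)/(1-\xi)$. The next two theorems are proved together in Appendix~\ref{app:approx}.

\begin{theorem}[{\cite[Theorem~5]{source}}]\label{thm:api}
For every $k$, $\kappa$-API satisfies
\[
\mu(v^*-v_k)\le\left(\frac{\kappa C_\kappa^{\pi^*(1)}}{1-\xi}+\frac{\kappa(1-\kappa)C^{(1)}}{1-\gamma}+\frac{(1-\kappa)^2C^{(2,0)}}{(1-\gamma)^2}\right)\delta+\xi^kV .
\]
Let $B=\frac{\kappa C_\kappa^{\pi^*}}{1-\xi}+\frac{(1-\kappa)^2C^{(1)}}{1-\gamma}$. If $\delta<V$ and $k=\lceil\tau\rceil$, then for a function $g$ bounded on $[0,1]$,
\[
\mu(v^*-v_k)\le\left(\tau B+\frac{\kappa(1-\kappa)C^{(1)}}{1-\gamma}+\frac{g(\kappa)\kappa(1-\kappa)^2\gamma^kC^{(2,k)}}{(1-\gamma)^2}\right)\delta+\delta .
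\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~6]{source}}]\label{thm:psdp}
For every $k$, $\kappa$-PSDP satisfies
\[
\mu(v^*-v_k)\le \frac{C_\kappa^{\pi^*(1)}}{1-\xi}\,\delta+\xi^kV .
\]
If $\delta<V$ and $k=\lceil\tau\rceil$, then $\mu(v^*-v_k)\le \tau\frac{C_\kappa^{\pi^*}}{1-\xi}\,\delta+\delta$.
\end{theorem}

\begin{remark}[Rounding]\label{rem:round}
As in \cite{source}, $g$ depends on $k$, and thus on $\gamma$ and $V/\delta$. The calculation there yields the second bounds with the factor $k$, although they are stated with $\tau$. With the factor $k$, our proof gives $g=k$. With the factor $\tau$, it gives the larger $g=kV/(\gamma\delta)$. Both are bounded in $\kappa$, since $k\le\lceil\log(V/\delta)/(1-\gamma)\rceil$.
\end{remark}

\section{Discussion and Future Work}

In this work, we traced the stepsize threshold to a single fact. A $\kappa$-greedy policy acts as if the future were worth $v+\kappa(T_\kappa v-v)$, so it counts on a fraction $\kappa$ of the planned gain. An update is safe when it carries out at least that fraction of the plan. The proof also gives $v^\sigma-v^\pi\ge\alpha(T_\kappa v^\pi-v^\pi)$ for $\alpha\ge\kappa$. This estimate is implicit in the matrix identity of \cite{source}, and it is attained at $s_1$ in the Toll MDP.

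We have not revisited the convergence of the online algorithm \cite[Theorem~3]{source}, whose analysis rests on two-timescale stochastic approximation. It would be interesting to know whether the vector $u$ is of use there as well.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We treat the two statements together. Let $v=v^\pi$ and set
\[
(u,\lambda)=\begin{cases}
\big((1-\kappa)v+\kappa T_\kappa v,\ \kappa\big)&\text{in statement 1,}\\
\big(T^{h-1}v,\ 1\big)&\text{in statement 2.}
\end{cases}
\]
We must show that the threshold is $\lambda$. In both cases,
\begin{equation}\label{eq:sandwich}
\pi'\in\G(u)\qquad\text{and}\qquad v\le u\le v+\lambda(Tu-v).
\end{equation}
In statement 1, $w=v$ solves \eqref{eq:eval}, so $T_\kappa v\ge T_\kappa^\pi v=v$, and \eqref{eq:sandwich} follows from \eqref{eq:u}. In statement 2, it follows from $v=T^\pi v\le Tv\le T^2v\le\cdots$.

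\paragraph{Sufficiency.} Let $\alpha\ge\lambda$. Since $u\ge v$, we have $T^\pi u\ge v$ and $Tu\ge Tv\ge v$. Thus, by \eqref{eq:sandwich},
\[
T^\sigma u=(1-\alpha)T^\pi u+\alpha Tu\ \ge\ v+\alpha(Tu-v)\ \ge\ u .
\]
Now \eqref{eq:compare} gives $v^\sigma-v\ge\alpha(Tu-v)\ge\alpha(Tv-v)\ge0$. If no entry improves strictly, then $Tv=v$, that is, $v=v^*$.

\paragraph{Necessity.} Let $\alpha<\lambda$, and pick any $\gamma\in(0,1)$ and $p\in(\alpha,\lambda)$. Take states $s_0$, $s_1$ and an absorbing state $\bot$ with reward $0$ (Figure~\ref{fig:toll}). The action \emph{quit} leads to $\bot$ with reward $0$. The action \emph{go} leads from $s_0$ to $s_1$ with reward $-\gamma p$, and from $s_1$ to $\bot$ with reward $1$. Let $\pi$ always quit, so that $v=0$.

Both $T_\kappa v$ and $T^{h-1}v$ equal $0$ at $\bot$ and $1$ at $s_1$, where we use $h>1$. Hence $u(\bot)=0$ and $u(s_1)=\lambda$. In a backup of $u$, quitting yields $0$, while going yields $\gamma(\lambda-p)>0$ at $s_0$ and $1$ at $s_1$. So $\pi'\in\G(u)$ goes in both states. It follows that $v^\sigma(s_1)=\alpha$ and
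\[
v^\sigma(s_0)=\alpha\gamma(\alpha-p)<0=v^\pi(s_0).
\]
This proves the theorem. \qed

\section{Proof of Theorems~\ref{thm:api} and~\ref{thm:psdp}}\label{app:approx}

We derive the error recursion of \cite{scherrer,source} and, as in \cite{ampi}, keep track only of the length of each product of transition matrices. The binomial sums of \cite{source} are replaced by one identity between power series:
\[
a(x)=\frac{(1-\kappa)x}{1-\kappa x},\qquad b(x)=\frac1{1-x},\qquad
m=\sum_{i\ge0}a^i=\frac{1-\kappa x}{1-x}=\kappa+(1-\kappa)b .
\]
All three series have nonnegative coefficients. We write $\preceq$ for coefficient-wise inequality and put $S_n=\sum_{i<n}a^i\preceq m$. The linear part of $T_\kappa^\pi$ is $a(\gamma P^\pi)$, a nonnegative matrix with row sums $a(\gamma)=\xi$. Each $T_\kappa^\pi$ preserves the set of vectors with entries in $[0,V]$, so all $v_j$ and $e_j$ lie in this set.

\paragraph{The recursion.} In $\kappa$-API, $v_j$ is the fixed point of $T_\kappa^{\pi_j}$. With $M_j=(I-a(\gamma P^{\pi_j}))^{-1}=m(\gamma P^{\pi_j})$, this gives
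\[
v_j-v_{j-1}=M_j(T_\kappa v_{j-1}-v_{j-1}-e_j).
\]
Since $M_j\ge I$ and $T_\kappa v_{j-1}\ge T_\kappa^{\pi_{j-1}}v_{j-1}=v_{j-1}$, we get $v_j\ge T_\kappa v_{j-1}-M_je_j$. For $\kappa$-PSDP, the same holds by definition with $I$ in place of $M_j$. Moreover, $T_\kappa v_{j-1}\ge T_\kappa^{\pi^*}v_{j-1}=v^*-A(v^*-v_{j-1})$. Unrolling the last $n$ iterations, for any $0\le n\le k$, yields
\begin{equation}\label{eq:unroll}
\mu(v^*-v_k)\le \xi^nV+\begin{cases}\kappa X_n+(1-\kappa)Y_n&\text{for $\kappa$-API,}\\ X_n&\text{for $\kappa$-PSDP,}\end{cases}
\end{equation}
where $X_n=\sum_{i<n}\mu A^ie_{k-i}$ and $Y_n=\sum_{i<n}\mu A^i\,b(\gamma P^{\pi_{k-i}})\,e_{k-i}$.

\paragraph{The first bounds.} A product $Q$ of $t$ transition matrices satisfies $\mu Qe_j\le\min\{c(t)\delta,V\}$. Accordingly, for a series $f=\sum_tf_tx^t$ with nonnegative coefficients, let
\[
\langle f\rangle=\sum_{t\ge0}f_t\gamma^t\min\{c(t),V/\delta\},\qquad\text{so that}\qquad
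\langle b\rangle\le\frac{C^{(1)}}{1-\gamma},\quad
\langle x^nb^2\rangle\le\frac{\gamma^nC^{(2,n)}}{(1-\gamma)^2}.
\]
Expand each summand of $X_n$ and $Y_n$ into such products. Those in $X_n$ involve only $P^{\pi^*}$, and $c^*(0)=c(0)$. Therefore
\begin{align*}
X_n&\le\delta\sum_{t\ge0}m_t\gamma^tc^*(t)=\delta\left(\kappa c(0)+\frac{(1-\kappa)C^{\pi^*(1)}}{1-\gamma}\right)=\frac{\delta\, C_\kappa^{\pi^*(1)}}{1-\xi},\\
Y_n&\le\delta\langle S_nb\rangle\le\delta\langle mb\rangle=\delta\big(\kappa\langle b\rangle+(1-\kappa)\langle b^2\rangle\big).
\end{align*}
Taking $n=k$ in \eqref{eq:unroll} proves the first bound of each theorem.

\paragraph{The second bounds.} From $A^i\le(I-A)^{-1}$ we get $X_n\le n\delta C_\kappa^{\pi^*}/(1-\xi)$. Next, $a\succeq(1-\kappa)x$ and $am=(1-\kappa)xb$. Hence, for $n\ge1$,
\[
S_n=m-a^nm\ \preceq\ \kappa+(1-\kappa)b-(1-\kappa)^nx^nb\ \preceq\ \kappa+(1-\kappa)\sum_{t<n}x^t+n\kappa(1-\kappa)x^nb ,
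\]
where the last step uses $b=\sum_{t<n}x^t+x^nb$ and $1-(1-\kappa)^{n-1}\le n\kappa$. The resulting inequality is trivial for $n=0$. Multiply it by $b$, use $x^tb\preceq b$ for $t<n$, and insert $Y_n\le\delta\langle S_nb\rangle$ in \eqref{eq:unroll}. For $\kappa$-API this gives
\begin{equation}\label{eq:n}
\mu(v^*-v_k)\le\left(nB+\frac{\kappa(1-\kappa)C^{(1)}}{1-\gamma}+n\kappa(1-\kappa)^2\langle x^nb^2\rangle\right)\delta+\xi^nV .
\end{equation}
For $n=k=\lceil\tau\rceil$ we have $\xi^kV\le\delta$, which gives the version with the factor $k$ in Remark~\ref{rem:round}.

To obtain the factor $\tau$, write $\tau=k-1+\theta$ with $\theta\in(0,1]$. Average the bounds for $n=k-1$ and $n=k$ with weights $1-\theta$ and $\theta$. The average of $n$ is $\tau$, and the average of $\xi^nV$ is
\[
\xi^{k-1}\big(1-\theta(1-\xi)\big)V\le e^{-(1-\xi)\tau}V=\delta .
\]
With \eqref{eq:unroll} and the bound on $X_n$, this proves Theorem~\ref{thm:psdp}. Finally, the numbers $\min\{c(t),V/\delta\}$ lie in $[1,V/\delta]$, so for both values of $n$ we have $n\langle x^nb^2\rangle\le\frac{kV}{\gamma\delta}\langle x^kb^2\rangle$. Averaging \eqref{eq:n} thus proves Theorem~\ref{thm:api}, with $g=kV/(\gamma\delta)$. \qed

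\end{document}
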